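# Interrupted randomized rounding for minimum power terminal backup

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Min-Power Terminal Backup problem the input is an undirected graph with non-negative edge costs and a set of terminals. We must connect each terminal to some other terminal so as to minimize the total power, where a node pays for its costliest chosen edge. Calinescu, Kortsarz and Nutov obtained ratio $3/2$ for this problem by a matching algorithm, and applied Iterative Randomized Rounding (IRR) only to its special case Min-Power Edge-Cover. We ask whether IRR is of any use for the general problem, whose hypergraphic LP has integrality gap at least $4/3$. We show that it is, provided that the rounding is interrupted at the best moment and the remaining terminals are handled by a simplex matching. This gives expected approximation ratio $2-1/\sqrt2<1.293$, which is below the integrality gap of the LP being rounded. For every fixed $\epsilon>0$, ratio $2-1/\sqrt2+\epsilon$ is achieved deterministically. For unit costs we give a deterministic combinatorial algorithm with ratio $5/4$.

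*Keywords:* Approximation algorithms; Minimum power; Terminal backup; Iterative randomized rounding; Simplex matching

## 1. Introduction

A wireless station that transmits to a distant neighbor reaches its closer neighbors at no extra expense. Network design problems for such stations therefore charge a node only for its most expensive link. We study one such problem, in which some stations hold data, and each of them must be able to copy its data to another one, possibly through relays.

**Definition 1.1.** *Let $G=(V,E)$ be an undirected graph with non-negative rational edge costs $c$, and let $F\subseteq E$. The **power** $p_F(v)$ of a node $v$ is the largest cost of an edge of $F$ at $v$, and is $0$ if there is none. The power of $F$ is $p(F)=\sum_{v\in V}p_F(v)$.*

**Definition 1.2.** *Let $T\subseteq V$ be a set of terminals. An edge set $F$ **serves** $A\subseteq T$ if it connects each $t\in A$ to a terminal other than $t$. A **$T$-backup** is an edge set that serves $T$.*

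> **Min-Power Terminal Backup**
> Given $G$, $c$ and $T$, find a $T$-backup of minimum power.

We assume that a $T$-backup exists, denote the optimal power by $\mathsf{opt}$, and let $n=|V|$.

The min-cost version of the problem is solvable in polynomial time by the simplex matching algorithm of Anshelevich and Karagiozova [2]; see [8] for higher connectivity requirements. For the min-power version, Calinescu, Kortsarz and Nutov [6] obtained ratio $3/2$ by computing a cheapest cover of the terminals by paths. As far as we know, this is the best previous ratio, also for unit costs.

The problem contains Min-Power Edge-Cover, in which each terminal only needs an incident edge. For the reduction, attach two new terminals to every non-terminal by edges of cost $0$. This special case is already APX-hard [12]. Its ratio went from $3/2$ [13] to $1.41$ [6], by the IRR method, and then to $1.2785$ [14], by a greedy algorithm; see [3] for recent work on multi-covers. We do not improve the ratio of this special case.

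Neither of these two improvements was extended to Min-Power Terminal Backup, and there are two obstacles. First, the components of a solution are now spiders with legs of any length. When all terminals of a spider but one have been served elsewhere, the last one still needs *two* legs. Second, the hypergraphic LP has integrality gap at least $4/3$, even on three terminals (see Section 2). Does IRR help for this problem at all, and if so, must it stop at $4/3$? We answer both questions.

**Theorem 1.3.** *There is a randomized polynomial time algorithm for Min-Power Terminal Backup that always returns a $T$-backup, of expected power at most $(2-1/\sqrt2)\cdot\mathsf{opt}$. Here $2-1/\sqrt2<1.293$.*

The algorithm runs IRR, completes each intermediate solution by a simplex matching, and returns the best result. In [6] the rounding and the matching are run separately and the better output is taken, whereas here the switch can occur at any iteration. The analysis rests on a potential function with the following property: at every moment, either the potential pays for the completion, or its expected decrease pays for the next iteration.

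For unit costs a greedy phase can replace the rounding. The greedy phase is the one used in [6] for Min-Power Edge-Cover.

**Theorem 1.4.** *If all edge costs equal $1$, then Min-Power Terminal Backup has a deterministic combinatorial polynomial time algorithm with ratio $5/4$.*

For general costs, randomization can be avoided at an arbitrarily small loss.

**Theorem 1.5.** *For every fixed $\epsilon>0$, Min-Power Terminal Backup has a deterministic polynomial time algorithm with ratio $2-1/\sqrt2+\epsilon$.*

Let us indicate where the methods come from. Byrka, Grandoni, Rothvoß and Sanità [5] introduced IRR for Steiner Tree, and Grandoni [10] brought it to the power setting. Our way of charging iterations to a potential on the components of an optimal solution follows [6]. The potentials in [5, 6, 10] are built from harmonic numbers, while ours is a multiple of the power with two corrections. Sampling components for a limited time and finishing with a spanning tree was used to bound the integrality gap for Steiner Tree [5, 7]. Finishing a greedy set cover with a matching goes back to Goldschmidt, Hochbaum and Yu [9]. Our main lemma uses only the fact that each terminal is hit at total rate one, as does a recent analysis for Steiner Tree [15]. Theorem 1.5 applies the idea of Buchbinder and Feldman [4] of maintaining a distribution of small support explicitly.

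Section 2 describes the algorithm and derives Theorem 1.3 from one inequality, Lemma 2.6, whose proof occupies Section 3. Sections 4 and 5 contain the proofs of Theorems 1.4 and 1.5.

## 2. Algorithm for Min-Power Terminal Backup (Theorem 1.3)

For a vector $y$ we write $y(A)=\sum_{t\in A}y_t$. We often use the fact that $p(F\cup F')\le p(F)+p(F')$.

A **hub** is a pair $(v,f)$, where $v\in V$ and $f$ is either $0$ or the cost of an edge at $v$. For $t\in T$, let $d_t(v,f)$ be the minimum of $\sum_{u\ne v}p_P(u)$ over the $tv$-paths $P$ whose edge at $v$ costs at most $f$. This value is $0$ if $t=v$, and $\infty$ if there is no such path. To compute it, delete the edges at $v$ that cost more than $f$, and join $v$ to a new node $v'$ by an edge of cost $f$. The minimum power of a $tv'$-path is then $d_t(v,f)+2f$, and such a path can be found in polynomial time [1]. For subsets of $T$ define

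$$
\pi(B)=\min_{(v,f)}\Big(f+\sum_{t\in B}d_t(v,f)\Big)\quad\text{if }|B|\ge2,\qquad \pi(\{t\})=\min_{s\in T\setminus\{t\}}\pi(\{s,t\}).
$$

If $\pi(B)$ is finite, let $J_B$ be the union of the paths attaining the minimum. Then $J_B$ serves $B$ and $p(J_B)\le\pi(B)$. By feasibility, $\pi$ is finite on singletons.

A **fractional partition** of a set $U$ is a non-negative vector $x$, indexed by the non-empty subsets of $U$, with $\sum_{B\ni t}x_B=1$ for all $t\in U$. For a set $U\subseteq T$ of unserved terminals, the hypergraphic program is

$$
LP(U):\qquad \min\Big\{\sum_{B}\pi(B)x_B\ :\ x\text{ is a fractional partition of }U\Big\},
$$

where sets with $\pi(B)=\infty$ are omitted.

Its integrality gap is at least $4/3$. Take three terminals, and join each two by a separate path of three edges with costs $0,1,0$. Giving each pair the value $1/2$ yields a solution of value $3$. A $T$-backup needs two of the unit edges, and so has power at least $4$.

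**Lemma 2.1.** *A basic optimal solution of $LP(U)$ can be found in polynomial time.*

*Proof.* By the equivalence of separation and optimization [11], it suffices to separate the dual constraints $y(B)\le\pi(B)$. Singletons are checked directly. For each of the polynomially many hubs $(v,f)$, we maximize $\sum_{t\in B}(y_t-d_t(v,f))$ over $B\subseteq U$ with $|B|\ge2$, by taking the two largest terms and all other positive terms. A constraint with $|B|\ge2$ is violated if and only if this maximum exceeds $f$ for some hub. ∎

To complete a partial solution we use the following theorem of Anshelevich and Karagiozova [2]. *Consider a hypergraph with edges of sizes $2$ and $3$ and non-negative costs $\gamma$. Suppose that the three pairs inside every edge $\{s,t,u\}$ are also edges, and that*

$$
\gamma(\{s,t\})+\gamma(\{t,u\})+\gamma(\{s,u\})\le2\gamma(\{s,t,u\}).\tag{1}
$$

*Then a minimum cost perfect matching can be computed in polynomial time.*

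The function $\pi$ may violate (1), so we raise it on triples. Let $\hat\pi(B)=\pi(B)$ if $|B|\in\{1,2\}$, and let

$$
\hat\pi(B)=\max\Big\{\pi(B),\ \frac12\sum_{t\in B}\pi(B\setminus\{t\})\Big\}\quad\text{if }|B|=3.\tag{2}
$$

Let $M(U)$ be the minimum $\hat\pi$-cost of a partition of $U$ into sets of size at most $3$.

**Lemma 2.2.** *A partition attaining $M(U)$ can be found in polynomial time. It gives an edge set $K(U)$ that serves $U$ and has power at most $M(U)$.*

*Proof.* Take two copies of $U$. In each copy, make every pair and triple of finite $\hat\pi$-cost an edge of that cost. Join the two copies of each $t$ by an edge of cost $2\pi(\{t\})$. This hypergraph satisfies the conditions of the theorem above.

A partition of $U$ gives a perfect matching of twice its cost. Conversely, a perfect matching induces a partition of each copy, and its cost is the sum of the costs of these two partitions. Hence a minimum cost perfect matching induces an optimal partition. Let $K(U)$ be the union of the sets $J_B$ over its parts. ∎

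---

**Algorithm 1:** Interrupted-IRR$(G,c,T)$

1. $U\leftarrow T$, $J\leftarrow\emptyset$; record the solution $K(T)$
2. **while** $U\ne\emptyset$ **do**
   - compute a basic optimal solution $x$ of $LP(U)$
   - sample one set $B$ with probability proportional to $x_B$
   - $J\leftarrow J\cup J_B$, $U\leftarrow U\setminus B$; record the solution $J\cup K(U)$
3. **return** a recorded solution of minimum power

---

There are at most $|T|$ iterations, and every recorded solution is a $T$-backup. For the analysis we need the structure of minimal solutions, which is essentially [6, Proposition 5.2]. A **spider** is a tree formed by paths, called **legs**, that join a **center** $v$ to each terminal of the tree and that meet only at $v$. If $v$ is a terminal, then its leg has no edges. Note that inner nodes of legs are non-terminals.

**Lemma 2.3.** *In an inclusion-minimal $T$-backup, each component with an edge is a spider with at least two terminals.*

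*Proof.* By minimality, the component is a tree whose leaves are terminals. Call a node *branching* if it has degree at least $3$, or is a terminal of degree $2$. If there were two branching nodes, then deleting an edge between them would leave at least two terminals on each side, contradicting minimality. Take the branching node as the center if there is one. Otherwise the component is a path, and we take one of its ends. ∎

The next definition records all that we need to know about a spider.

**Definition 2.4.** *Let $S\subseteq T$ with $|S|\ge2$, and let $f$ and $\ell_t$, $t\in S$, be non-negative numbers. Put $a_t=\min\{\ell_t,f\}$, and let $a^+(A)$ and $a^-(A)$ be the largest and the smallest $a_t$ over $t\in A$. For $A\subseteq S$ let*

$$
w(A)=\ell(A)+a^+(A)\ \text{ if }|A|\ge2,\qquad w(\{t\})=\min_{s\in S\setminus\{t\}}w(\{s,t\}),\qquad w(\emptyset)=0.
$$

*We call $S$, together with these numbers, a **profile** if $\pi(A)\le w(A)$ for all $A\subseteq S$ with $|A|\ge2$. The inequality then holds for singletons too.*

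For subsets $A$ of a profile we also define

$$
\Psi(A)=\begin{cases}w(A)&|A|\le1,\\ \ell(A)+\frac12\big(a(A)+a^+(A)-a^-(A)\big)&|A|\ge2.\end{cases}
$$

**Lemma 2.5.**

(i) *There is a partition $\mathcal S$ of $T$ into profiles with $\sum_{S\in\mathcal S}w(S)=\mathsf{opt}$.*

(ii) *Every subset $A$ of a profile satisfies $M(A)\le\Psi(A)$.*

*Proof.* (i) Consider a spider of an inclusion-minimal optimal solution, with center $v$ and terminal set $S$. Let $f$ be the power of $v$, and let $\ell_t$ be the total power of the nodes other than $v$ on the leg of $t$. Let $c_t$ be the cost of the edge of this leg at $v$, with $c_t=0$ if $t=v$. Both ends of this edge have power at least $c_t$, so $c_t\le a_t$. For $A\subseteq S$ with $|A|\ge2$, the hub $(v,\max_{t\in A}c_t)$ now shows that $\pi(A)\le w(A)$. Moreover, $f=\max_{t\in S}c_t\le a^+(S)\le f$. Thus $w(S)=\ell(S)+f$, which is the power of the spider.

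(ii) The claim is clear for $|A|\le1$. Otherwise sort $A$ by $a_t$, and cut it into consecutive blocks of sizes $2$ and $3$. A block $B$ of size $2$ has $\hat\pi(B)\le w(B)=\Psi(B)$. For a block $B$ with values $a_1\ge a_2\ge a_3$, (2) gives

$$
\hat\pi(B)\le\ell(B)+a_1+a_2/2=\Psi(B).
$$

Since the blocks are consecutive, their ranges $a^+(B)-a^-(B)$ add up to at most $a^+(A)-a^-(A)$. Hence $\sum_B\Psi(B)\le\Psi(A)$. ∎

From now on let

$$
\lambda=1-1/\sqrt2,\qquad\rho=1+\lambda=2-1/\sqrt2 .
$$

The following is our main lemma. It is proved in Section 3.

**Lemma 2.6.** *For every profile $S$ there is a non-negative function $\Phi$ on the subsets of $S$, with $\Phi(\emptyset)=0$ and $\Phi(S)=\rho\,w(S)$, such that for every $A\subseteq S$ and every fractional partition $z$ of $A$,*

$$
\sum_Hz_H\big(\Phi(A)-\Phi(A\setminus H)\big)\ \ge\ w(A)+\sqrt2\,\big(\Psi(A)-\Phi(A)\big).\tag{3}
$$

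Given a partition $\mathcal S$ of $T$ into profiles, we extend $w$, $\Psi$ and $\Phi$ to all $U\subseteq T$ by summing over the profiles; for example, $\Phi(U)=\sum_{S\in\mathcal S}\Phi(S\cap U)$. By Lemma 2.5(ii),

$$
M(U)\le\Psi(U).\tag{4}
$$

**Lemma 2.7.** *For any partition of $T$ into profiles, any $U\subseteq T$, and any optimal solution $x$ of $LP(U)$,*

$$
\sum_Bx_B\big(\pi(B)+\Phi(U\setminus B)-\Phi(U)\big)\ \le\ \sqrt2\,\big(\Phi(U)-\Psi(U)\big).
$$

*Proof.* The non-empty sets $S\cap U$ partition $U$, so $\sum_B\pi(B)x_B\le w(U)$. For a profile $S$ let $A=S\cap U$, and for $\emptyset\ne H\subseteq A$ let $z_H=\sum_{B:B\cap A=H}x_B$. Then $z$ is a fractional partition of $A$. Summing (3) over the profiles gives

$$
\sum_Bx_B\big(\Phi(U)-\Phi(U\setminus B)\big)\ge w(U)+\sqrt2\,\big(\Psi(U)-\Phi(U)\big).
$$

The two inequalities together give the lemma. ∎

*Proof of Theorem 1.3.* Use the partition from Lemma 2.5(i). Let $U_i$ be the set $U$ after $i$ iterations, and let $C_i$ be the sum of $\pi(B)$ over the sets sampled in these iterations. Let $\tau$ be the first $i\ge0$ with $\Psi(U_i)\le\Phi(U_i)$. As $\Psi(\emptyset)=\Phi(\emptyset)=0$, this is a stopping time with $\tau\le|T|$.

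Condition on a history of $i$ iterations with $i<\tau$. The expected change of $C_i+\Phi(U_i)$ in the next iteration is the left-hand side in Lemma 2.7 divided by $\sum_Bx_B$, and hence is negative. Summing over the iterations before $\tau$ gives

$$
\mathbb E[C_\tau+\Phi(U_\tau)]\le\Phi(T)=\rho\cdot\mathsf{opt}.
$$

By Lemma 2.2 and (4), the solution recorded after $\tau$ iterations has power at most

$$
C_\tau+M(U_\tau)\le C_\tau+\Psi(U_\tau)\le C_\tau+\Phi(U_\tau).
$$

The algorithm does not know $\tau$, but it returns a solution at least as good as this one. ∎

## 3. Proof of Lemma 2.6

We first explain informally where the constant comes from. Roughly, $\Phi$ equals $\rho w$ on sets of two or more terminals, and $w$ on singletons. Suppose that the optimum consists of paths of total power $P$, and of very large unit cost stars of total power $Q$. The completion costs about $P+\frac32Q$, which the potential covers if $(\frac12-\lambda)Q\le\lambda P$. Rounding spends at rate $P+Q$ and lowers the potential at rate about $2\lambda P+\rho Q$, which suffices if $\lambda Q\ge(1-2\lambda)P$. Our $\lambda$ is the least value for which one of the two conditions always holds.

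We turn to the proof. We will use $0<\lambda<1/3$ and the identities

$$
\sqrt2=2(1-\lambda),\qquad\sqrt2\,\lambda=1-2\lambda,\qquad\sqrt2\,\rho=3-4\lambda.\tag{5}
$$

Write $S=\{1,\dots,k\}$ with $\ell_1\ge\dots\ge\ell_k$, and let $r_i=\ell_i-a_i=\max\{\ell_i-f,0\}$. Both $a_i$ and $r_i$ are non-increasing in $i$. Put

$$
g=a_{k-1}-a_k\ge0,\qquad h=r_{k-1}-r_k\ge0,\qquad D=(1-\lambda)r_k+(1-2\lambda)a_k\ge0.
$$

Note that $D=\ell_k-\lambda(\ell_k+a_k)$, and that

$$
a_i\ge a_k+g,\qquad r_i\ge r_k+h,\qquad\ell_i\ge\ell_k+g+h\qquad\text{for all }i<k,\tag{6}
$$

with equalities for $i=k-1$. A singleton is served most cheaply through the shortest other leg, so

$$
w(\{i\})=\ell_i+\ell_k+a_i\ \text{ for }i<k,\qquad w(\{k\})=\ell_k+\ell_{k-1}+a_{k-1}.
$$

The potential is

$$
\Phi(A)=\begin{cases}w(A)&|A|\le1,\\ \rho\,w(A)&|A|\ge2,\ k\in A,\\ \rho\,w(A)-2\lambda g&|A|\ge2,\ k\notin A.\end{cases}
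$$

Clearly $\Phi(\emptyset)=0$ and $\Phi(S)=\rho w(S)$. If $|A|\ge2$ then $a^+(A)\ge a_k+g\ge g$, and $\rho\ge2\lambda$, so $\Phi$ is non-negative.

Fix $A$ and $z$, and let $L$ and $R$ be the left-hand and right-hand sides of (3). If $|A|\le1$ then $L=R=w(A)$. So assume that $|A|\ge2$.

We have $2\Psi(A)=3\ell(A)-r(A)+a^+(A)-a^-(A)$. Substituting this in $R$ and using (5), we get

$$
R=\rho\,\ell(A)-(1-\lambda)\big(r(A)+a^-(A)\big)-(1-3\lambda)\,a^+(A)+\begin{cases}2(1-2\lambda)g&k\notin A,\\0&k\in A.\end{cases}\tag{7}
$$

The next lemma bounds $L$. The only losses come from the sets $H$ that leave exactly one terminal of $A$ unserved.

**Lemma 3.1.** *If $k\notin A$ then $L\ge\rho\,\ell(A)-2D$. If $k\in A$ then $L\ge\rho\,\ell(A)-2D-h-(1-3\lambda)g$.*

*Proof.* Let $m_i=\rho\ell_i$ for $i<k$, and let $m_k=\rho\ell_k+2\lambda g$. For $B\subseteq S$ let $\beta(B)=\Phi(B)-m(B)$. Since $z$ is a fractional partition, $\sum_Hz_H\,m(H)=m(A)$, and therefore

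$$
L=m(A)-\sum_Hz_H\big(\beta(A\setminus H)-\beta(A)\big).\tag{8}
$$

We have $\beta(\emptyset)=0$. If $|B|\ge2$, then $\beta(B)=\rho\,a^+(B)-2\lambda g\ge0$, whether or not $k\in B$. Hence $\beta(A\setminus H)\le\beta(A)$ unless $A\setminus H$ is a singleton.

For $i\in A$ with $i<k$, using first $a_i\le a^+(A)$ and then (6), we obtain

$$
\begin{aligned}
\beta(\{i\})-\beta(A)&=\ell_k-\lambda\ell_i+a_i-\rho\,a^+(A)+2\lambda g\\
&\le\ell_k-\lambda(\ell_i+a_i-2g)\\
&\le\ell_k-\lambda(\ell_k+a_k)=D.
\end{aligned}
$$

If $k\in A$, then $a^+(A)\ge a_{k-1}$ gives

$$
\begin{aligned}
\beta(\{k\})-\beta(A)&=\ell_{k-1}-\lambda\ell_k+a_{k-1}-\rho\,a^+(A)\\
&\le\ell_{k-1}-\lambda(\ell_k+a_{k-1})\\
&=D+h+(1-\lambda)g.
\end{aligned}
$$

Since $\sum_H|H|z_H=|A|$, we have

$$
\sum_{i\in A}z_{A\setminus\{i\}}\le\frac{|A|}{|A|-1}\le2.
$$

Also, every coordinate of $z$ is at most $1$. So the sum in (8) is at most $2D$ if $k\notin A$, and at most $2D+h+(1-\lambda)g$ if $k\in A$. Finally, $m(A)=\rho\,\ell(A)$ in the first case, and $m(A)=\rho\,\ell(A)+2\lambda g$ in the second. ∎

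### 3.1. The case $k\notin A$

By (6), $r(A)\ge2r_k$ and $a^+(A)\ge a^-(A)\ge a_k+g$. Thus (7) gives

$$
R\le\rho\,\ell(A)-2(1-\lambda)r_k-(2-4\lambda)(a_k+g)+2(1-2\lambda)g=\rho\,\ell(A)-2D.
$$

By Lemma 3.1, $R\le L$.

### 3.2. The case $k\in A$

Suppose first that $|A|\ge3$. Then $A$ has two elements other than $k$, so $r(A)\ge2(r_k+h)$. Also, $a^-(A)=a_k$ and $a^+(A)\ge a_k+g$. Thus (7) gives

$$
\begin{aligned}
R&\le\rho\,\ell(A)-2(1-\lambda)(r_k+h)-(2-4\lambda)a_k-(1-3\lambda)g\\
&=\rho\,\ell(A)-2D-\sqrt2\,h-(1-3\lambda)g.
\end{aligned}
$$

By Lemma 3.1, $R\le L$.

It remains to consider $|A|=2$, where we argue directly. Here $\Psi(A)=w(A)$ and $\Phi(A)=\rho w(A)$, so by (5),

$$
R=(1-\sqrt2\,\lambda)\,w(A)=2\lambda w(A).
$$

Each singleton in $A$ has potential at most $w(A)$, and $\rho\ge2\lambda$. Hence $\Phi(A)-\Phi(A\setminus H)\ge\lambda|H|\,w(A)$ for both $|H|=1$ and $|H|=2$. Since $\sum_H|H|z_H=2$, we get $L\ge2\lambda w(A)=R$.

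Lemma 2.6, and with it Theorem 1.3, is now proved.

## 4. Min-Power Terminal Backup with unit costs (Theorem 1.4)

With unit costs, the power of a $T$-backup is $|T|$ plus the number of non-terminals that it touches. We pay for the terminals once, and count only non-terminals in the matching.

Let $\omega(v)=0$ for $v\in T$ and $\omega(v)=1$ otherwise. Let $d'_t(v)$ be the least number of non-terminals other than $v$ on a $tv$-path. Define

$$
\pi'(B)=\min_{v\in V}\Big(\omega(v)+\sum_{t\in B}d'_t(v)\Big)\quad\text{if }|B|\ge2,\qquad\pi'(\{t\})=\min_{s\in T\setminus\{t\}}\pi'(\{s,t\}).
$$

Obtain $\hat\pi'$ and $M'$ from $\pi'$ in the same way that $\hat\pi$ and $M$ were obtained from $\pi$. The proof of Lemma 2.2 then yields, in polynomial time, an edge set $K'(U)$ that serves $U$ and touches at most $M'(U)$ non-terminals.

---

**Algorithm 2:** Unit-Cost-Backup$(G,T)$

1. $U\leftarrow T$, $J\leftarrow\emptyset$
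2. **while** some non-terminal $v$ has at least $4$ neighbors in $U$ **do**
   - add to $J$ the edges from $v$ to these neighbors, and remove the neighbors from $U$
3. **return** $J\cup K'(U)$

---

Let $U$ be the set at step 3. The output is a $T$-backup of power at most

$$
|T|+|T\setminus U|/4+M'(U).\tag{9}
$$

We divide this amount among the spiders of an inclusion-minimal optimal solution.

Fix a spider with center $v$ and terminal set $S$. Let $b_t$ be the number of inner nodes on the leg of $t$, so the spider has power $|S|+\omega(v)+b(S)$. Let $A=S\cap U$. Every pair or triple $B\subseteq S$ satisfies $\hat\pi'(B)\le b(B)+\omega(v)|B|/2$, and every singleton in $S$ costs at most $b(S)+\omega(v)$. Therefore

$$
M'(A)\le b(S)+\omega(v)\max\{1,|A|/2\}.
$$

Charge $|S|+|S\setminus A|/4+M'(A)$ to this spider. The charges of all spiders add up to at least (9). The charge exceeds the power of the spider by at most

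$$
e=|S\setminus A|/4+\omega(v)\max\{0,|A|/2-1\}.
$$

If $\omega(v)=0$ or $|A|\le2$, then $e\le|S|/4$. Otherwise $v$ is a non-terminal, and every $t\in A$ with $b_t=0$ is a neighbor of $v$. After step 2 there are at most $3$ such terminals, so $|A|\le b(S)+3$. Consequently,

$$
e=\frac{|S|+|A|-4}{4}\le\frac{|S|+b(S)}{4}.
$$

In both cases $e$ is at most a quarter of the power of the spider. Summing over the spiders proves Theorem 1.4.

## 5. Removing the randomization (Theorem 1.5)

The potential depends on an unknown optimal solution, so the algorithm cannot evaluate it. Instead we preserve its expectation for all partitions into small profiles at once. Fix an integer $q\ge\max\{2,4/\epsilon\}$. The next lemma is the analogue for spiders of the star decomposition in [13].

**Lemma 5.1.** *There is a partition $\mathcal S$ of $T$ into profiles of size less than $2q$ such that $W:=\sum_{S\in\mathcal S}w(S)\le(1+1/q)\,\mathsf{opt}$.*

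*Proof.* Start with the partition from Lemma 2.5(i). Sort each profile $S$ with $|S|\ge2q$ by non-increasing $\ell_t$, and cut it into consecutive blocks of sizes between $q$ and $2q-1$. Each block, with the inherited numbers, is a profile. The first block has $a^+$-value $a^+(S)$. If block $B'$ follows block $B$, then $a^+(B')\le\min_{t\in B}\ell_t\le\ell(B)/q$. So the $w$-values of the blocks add up to at most $w(S)+\ell(S)/q$. ∎

In this section $w$, $\Psi$ and $\Phi$ refer to the partition from Lemma 5.1.

A **state** is a triple $(U,J,C)$ such that $J$ serves $T\setminus U$ and $p(J)\le C$. A **step** from this state computes a basic optimal solution $x$ of $LP(U)$, and moves to $(U\setminus B,\ J\cup J_B,\ C+\pi(B))$ with probability $x_B/n$. With the remaining probability, and always if $U=\emptyset$, the state is unchanged. This is well defined since $\sum_Bx_B\le|U|\le n$.

The algorithm explicitly computes distributions $\mathcal D_0,\dots,\mathcal D_N$ on states, where $N=n\lceil\log_2(nq)\rceil$. The distribution $\mathcal D_0$ is concentrated on $(T,\emptyset,0)$. Given $\mathcal D_i$, let $\mathcal D_i'$ be the distribution after one step. Among the distributions on the support of $\mathcal D_i'$, we minimize $\mathbb E[C]$ subject to

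$$
\Pr[B\subseteq U]=\Pr\nolimits_{\mathcal D_i'}[B\subseteq U]\qquad\text{for all }B\subseteq T\text{ with }|B|<2q.\tag{10}
$$

This is a feasible linear program, and we let $\mathcal D_{i+1}$ be a basic optimal solution. The output is the best solution $J\cup K(U)$ over all states in the supports of $\mathcal D_0,\dots,\mathcal D_N$.

The system (10) has at most $n^{2q}$ equations, including the normalization $B=\emptyset$. So each $\mathcal D_i$ has at most $n^{2q}$ states, and each $\mathcal D_i'$ has at most $n+1$ times as many. In one round, a common denominator of the probabilities is multiplied by $n$ and by at most $n^{2q}+1$ determinants of $0/1$ matrices of order at most $n^{2q}$, one for each linear program solved. Hence all numbers have polynomial length, and the running time is polynomial for fixed $q$.

We now bound the ratio, writing $\mathbb E_i$ for expectation under $\mathcal D_i$. Any function of $S\cap U$ is a linear combination of the indicators of the events $B\subseteq U$ with $B\subseteq S$. Thus passing from $\mathcal D_i'$ to $\mathcal D_{i+1}$ preserves the expectation of $\Phi(U)$, and it does not increase the expectation of $C$. By Lemma 2.7,

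$$
\mathbb E_{i+1}[C+\Phi(U)]\le\mathbb E_i[C+\Phi(U)]+\frac{\sqrt2}{n}\,\mathbb E_i[\Phi(U)-\Psi(U)].\tag{11}
$$

Initially $\mathbb E_0[C+\Phi(U)]=\rho W$. If $\mathbb E_i[\Psi(U)]\le\mathbb E_i[\Phi(U)]$ for some $i\le N$, then for the first such $i$, (11) gives $\mathbb E_i[C+\Psi(U)]\le\rho W$.

Otherwise (11) and $\Phi\ge0$ give $\mathbb E_N[C]\le\rho W$. A step removes each terminal of $U$ with probability exactly $1/n$, and (10) preserves $\Pr[t\in U]$. So under $\mathcal D_N$,

$$
\Pr[U\ne\emptyset]\le n(1-1/n)^N\le1/q.
$$

The definitions give $\Psi(U)\le\frac32w(U)\le\frac32W$ for every $U$. Hence $\mathbb E_N[C+\Psi(U)]\le(\rho+\frac3{2q})W$.

In either case, by Lemma 2.2 and (4), some state examined by the algorithm yields a $T$-backup of power at most

$$
\Big(\rho+\frac3{2q}\Big)\Big(1+\frac1q\Big)\mathsf{opt}\le\Big(\rho+\frac4q\Big)\mathsf{opt}\le(\rho+\epsilon)\,\mathsf{opt}.
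$$

This proves Theorem 1.5.

Our ratios can lie below $4/3$ because (4) compares the completion with an integral solution rather than with the LP. For the same reason, the analysis gives no upper bound on the integrality gap of $LP(T)$, and we do not know whether this gap is exactly $4/3$. We also do not know whether the ratio $2-1/\sqrt2$ is tight for Algorithm 1.
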